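# Worst-case quadratic inflation of the latent dimension in Bayesian nonparametric principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian nonparametric principal component analysis (BNP-PCA) infers a signal subspace by combining a random orthonormal basis with an Indian buffet process on the scores. We determine how far its answer can be from the true dimension $r$. The data are i.i.d. copies of a finite-variance signal in white Gaussian noise, the ambient dimension is fixed, and the sample size grows. For every such signal, the posterior retains at most $r(r+1)/2$ components whose frequency, scale and alignment with the subspace are bounded below. This order is attained. For $r\geq 9$ with $r\equiv1,3\pmod 6$ and a large enough ambient dimension, we construct signals that yield exactly $r(r-1)/6$ such components. They have rare and strong Bernoulli–Gaussian scores, and depart from the model only in that their loadings are not orthogonal. The constant $1/6$ is optimal in this regime. The loadings can be arbitrarily close to orthonormal. Alternatively, they can be chosen so that any $r$ inferred directions capture at most about $6/(r-1)$ of the signal energy, while ordinary PCA remains consistent. The results hold whether the buffet parameter is fixed, has a proper prior, or has the Jeffreys prior with the empty model excluded.

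## 1 Introduction

Linear dimension reduction starts from observations
$$\mathbf y_n=\mathbf s_n+\mathbf e_n\in\mathbb R^D,\qquad n=1,\dots,N, \tag{1}$$
where $\mathbf e_n$ is white noise and the signal $\mathbf s_n$ lies in an unknown subspace $V$ of dimension $r$. Principal component analysis (PCA) uses only second moments. It therefore recovers $V$ as $N\to\infty$ whatever the distribution of the signal within $V$, provided its variance is finite.

The probabilistic formulation of Tipping and Bishop (1999) turns the choice of $r$ into a model selection problem. Minka (2000) and Bouveyron et al. (2017) have given Bayesian solutions, and Drton et al. (2026) have studied the asymptotics of model selection in this family. Elvira et al. (2017) have proposed a nonparametric alternative, BNP-PCA. Each observation activates some vectors of a common orthonormal basis, according to an Indian buffet process (IBP) with parameter $\alpha$. The number $K$ of active vectors estimates $r$. Farooq et al. (2019) have developed a related model.

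Elvira et al. proved that the posterior of $K$ is inconsistent for fixed $\alpha$, and suggested two remedies. One is to marginalize $\alpha$. The other is to keep only the directions selected by a Kolmogorov–Smirnov (KS) test. They left the consistency of both open.

Work on neighbouring models supports such remedies. Dirichlet process mixtures are inconsistent for the number of clusters (Miller and Harrison 2014), but in well-specified settings the surplus clusters contain a vanishing fraction of the data (Ascolani 2026). Consistency can then be restored by post-processing (Guha et al. 2021) or, for some kernels, by a hyperprior (Ascolani et al. 2023). In Gaussian factor models, a strongly regularizing IBP prior on the loadings is consistent (Ohn and Kim 2022).

This work shows that neither remedy can give BNP-PCA the distribution-free guarantee of PCA. The obstacle comes from using orthogonality and sparsity together: the orthonormal basis in which a signal is sparsest need not contain a basis of $V$. Three results follow.

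- For every finite-variance signal, at most $r(r+1)/2$ components are significant, in the sense of Eq. (4) below (Theorem 1).
- For rare and strong Bernoulli–Gaussian scores, the posterior basis is close to one in which the loading matrix has the fewest nonzero entries (Theorem 2).
- For $r\equiv1,3\pmod 6$ and $D$ large enough, such a basis can be forced to use $r(r-1)/6$ vectors. It never uses more than $r^2/6+r^{3/2}$ (Theorem 3).

In the resulting examples, every surplus component has a large scale and is used by a positive fraction of the data.

The closest statistical result is due to Cai et al. (2021): with a misspecified kernel, the posterior number of components of a finite mixture diverges. Our examples are misspecified too, but the number of significant components is bounded independently of $D$, and we find its worst-case order. On the algebraic side, Kumar and Volk (2019) bound from below the number of nonzero entries in a factorization $\mathbf B^T\mathbf B$. Johnston et al. (2024) use covering designs to bound the number of rows when each row is required to be sparse. Theorem 3 places no constraint on the rows, so a factorization with $r$ rows is always available. We show that it can be strictly less sparse than one with quadratically many.

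Section 2 collects the geometric and combinatorial notions, and Section 3 describes the model. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the proofs are in the appendices. Table 1 lists the main notation.

| Symbol | Description |
|---|---|
| $N$, $D$ | number and dimension of the observations |
| $V$, $r$ | signal subspace and its dimension |
| $\mathcal O_D$ | orthogonal group |
| $\mathbf p_k$, $\mathbf v_k$ | $k$th basis vector and its projection on $V$ |
| $m_k$ | number of observations that use $\mathbf p_k$ |
| $\mathrm{nnz}$ | number of nonzero entries |
| $\varphi_\tau$ | density of $\mathcal N(0,\tau)$ |
| $h$, $\mathrm{KL}$ | differential entropy, Kullback–Leibler divergence |

**Table 1.** Notation.

## 2 Preliminaries

### 2.1 Projections of an orthonormal basis

Let $\mathbf P=[\mathbf p_1,\dots,\mathbf p_D]\in\mathcal O_D$. The projections $\mathbf v_k$ of its columns on $V$ satisfy
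$$\sum_{k=1}^D\mathbf v_k\mathbf v_k^T=\text{the orthogonal projector on }V. \tag{2}$$
Conversely, any $D$ vectors of $V$ satisfying (2) arise from some $\mathbf P$. Indeed, their coordinates in an orthonormal basis of $V$ are the rows of a point of the Stiefel manifold, on which $\mathcal O_D$ acts transitively.

A *rotation* of $\mathbf A\in\mathbb R^{D\times r}$ is a matrix $\mathbf P^T\mathbf A$ with $\mathbf P\in\mathcal O_D$. It is *sparsest* if it minimizes $\mathrm{nnz}$ among all rotations of $\mathbf A$.

### 2.2 Steiner matrices

A Steiner triple system on $\{1,\dots,r\}$ is a family of triples such that each pair of points lies in exactly one triple. Such systems exist for all $r\equiv1,3\pmod6$ (Kirkman 1847). There are
$$M=r(r-1)/6$$
triples, and each point lies in $(r-1)/2$ of them.

Let $r\ge7$ and $D\ge M$. A *Steiner matrix* $\mathbf A\in\mathbb R^{D\times r}$ has one row for each triple $T$, with free entries $a_{Ti}$ for $i\in T$ and zeros elsewhere. Its other $D-M$ rows vanish. It is *generic* if its $3M$ free entries are algebraically independent over $\mathbb Q$. Lebesgue-almost every choice of these entries is generic.

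Any $j$ points meet at least $j(r-1)/6\ge j$ triples. By Hall's theorem, there are distinct triples $T_1,\dots,T_r$ with $i\in T_i$. Putting ones at the positions $(T_i,i)$ and zeros elsewhere gives a Steiner matrix $\mathbf A_{\rm orth}$ with orthonormal columns. Hence some $r\times r$ minor is a nonzero polynomial in the free entries, and generic Steiner matrices have rank $r$.

## 3 The BNP-PCA model

### 3.1 Observations and latent factor model

Throughout, the data follow (1) and are i.i.d. with law $F_0$ and density $f_0$. The noise is $\mathcal N(0,\mathbf I_D)$ and independent of the signal, and $\mathbb E\|\mathbf s\|^2<\infty$. The subspace $V$ is the smallest one containing $\mathbf s$ almost surely, and $r\ge1$. The data are not empirically centred. The unit noise variance is only a normalization and is unknown to the model.

The model of Elvira et al. (2017) is
$$\mathbf y_n=\mathbf P(\mathbf z_n\odot\mathbf x_n)+\mathbf e_n,\qquad x_{kn}\sim\mathcal N(0,\delta_k^2\sigma^2),\qquad \mathbf e_n\sim\mathcal N(0,\sigma^2\mathbf I_D).$$
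Here $\odot$ is the entrywise product and $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_N]\in\{0,1\}^{D\times N}$. We write $m_k$ for the sum of row $k$ of $\mathbf Z$, and $K$ for its number of nonzero rows.

### 3.2 Prior distributions

**Basis and variances.** The basis $\mathbf P$ is uniform on $\mathcal O_D$, and $\sigma^2$ has the Jeffreys prior $d\sigma^2/\sigma^2$. The $\delta_k^2$ are i.i.d. with any probability density that is positive on $(0,\infty)$, such as the shifted inverse gamma density of the original model.

**Activations.** We restrict the IBP (Griffiths and Ghahramani 2011) to $K\le D$ and place its rows in random positions. If $\alpha$ has prior $\nu$, the prior mass of $\mathbf Z$ is proportional to
$$W_N(K)\,\frac{(D-K)!}{D!}\prod_{k:\,m_k>0}\frac{(m_k-1)!\,(N-m_k)!}{N!}, \tag{3}$$
where $W_N(K)=\int\alpha^Ke^{-\alpha H_N}\nu(d\alpha)$ and $H_N=\sum_{n\le N}1/n$.

More generally, we call any prior of the form (3) *admissible* if
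$$\log W_N(K)=o(N)\quad(1\le K\le D),\qquad 0\le W_N(0)\le e^{o(N)}.$$
This covers a fixed $\alpha$, any proper prior on $(0,\infty)$, and any bounded sequence $\alpha_N$ with $\log\alpha_N=o(N)$. The Jeffreys prior $d\alpha/\alpha$ gives $W_N(K)=\Gamma(K)H_N^{-K}$ for $K\ge1$, but $W_N(0)=\infty$. It is admissible once the empty matrix is excluded or given a bounded weight.

### 3.3 Marginalized posterior distribution

Let $\tau_k=\sigma^2(1+\delta_k^2)$. Suppose that direction $k$ is activated independently with probability $\pi_k$. Marginalizing $\mathbf x_n$ and $\mathbf z_n$ then gives the density
$$f_\theta(\mathbf y)=\prod_{k=1}^Dg_k(\mathbf p_k^T\mathbf y),\qquad g_k=(1-\pi_k)\varphi_{\sigma^2}+\pi_k\varphi_{\tau_k},$$
with $\theta=(\mathbf P,\boldsymbol\pi,\sigma^2,\boldsymbol\tau)$. We let $\theta$ range over the compact set
$$\Theta=\mathcal O_D\times[0,1]^D\times\{0\le\sigma^2\le\tau_k\le\infty\text{ for all }k\}.$$
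The corresponding law $F_\theta$ is defined on the one-point compactification of $\mathbb R^D$. A coordinate of variance zero equals $0$, and a coordinate of infinite variance sends the vector to $\infty$. Setting $\varphi_0=\varphi_\infty=0$ makes $f_\theta$ the density of the absolutely continuous part of $F_\theta$.

We call $\theta$ *optimal* if it minimizes $R(\theta)=\mathrm{KL}(F_0\|F_\theta)$ over $\Theta$. Events $E_N$ hold *with overwhelming posterior probability* (w.o.p.) if, for almost every data sequence,
$$\limsup_{N\to\infty}N^{-1}\log \mathrm P[E_N^c\mid\mathbf y_1,\dots,\mathbf y_N]<0.$$

**Proposition 1.** *The optimal parameters form a nonempty compact set. Let $U\subset\Theta$ be an open set containing it. Under any admissible prior, $(\mathbf P,(m_k/N)_k,\sigma^2,\boldsymbol\tau)\in U$ w.o.p.*

*Proof.* Given in Appendix A.

This is a version of the classical concentration of misspecified posteriors (Berk 1966; Kleijn and van der Vaart 2006). We prove it directly because the likelihood is unbounded and the prior is improper and depends on $N$.

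## 4 Number of components: theoretical properties

### 4.1 An upper bound for all signals

The count $K$ includes directions that are rarely used, have a tiny scale, or carry no signal. To set these aside, for $\eta,\varepsilon>0$ we define the number of *significant* components as
$$K_{\eta,\varepsilon}=\#\{k:\ m_k\ge\eta N,\ \ \delta_k^2\ge\eta,\ \ \|\mathbf v_k\|\ge\varepsilon\}\le K. \tag{4}$$

**Theorem 1.** *For any signal as in Section 3.1, any admissible prior and any $\eta,\varepsilon>0$, w.o.p.*
$$K_{\eta,\varepsilon}\le r(r+1)/2.$$

*Proof.* Given in Appendix B.

The bound does not depend on $D$. The rest of this section shows that it cannot be improved by more than a factor of about three.

### 4.2 The basis selected for rare and strong scores

Let $\mathbf A\in\mathbb R^{D\times r}$ have rank $r$, and consider the signal
$$\mathbf s=\lambda\mathbf A(\boldsymbol\omega\odot\mathbf u),\qquad\omega_i\sim\mathrm{Bernoulli}(q),\quad u_i\sim\mathcal N(0,1), \tag{5}$$
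where $\lambda>0$ and all the $\omega_i$ and $u_i$ are independent. If the columns of $\mathbf A$ are orthogonal, then $F_0$ is one of the laws $F_\theta$. We study the regime
$$0<q\le c,\qquad\lambda^2\ge c^{-1}\log(1/q). \tag{6}$$

**Theorem 2.** *For every $\mathbf A$ of rank $r$ and every $\varepsilon>0$, there is $c\in(0,1/2)$ such that the following holds under (5), (6) and any admissible prior. W.o.p., there is a sparsest rotation $\mathbf B$ of $\mathbf A$ such that*
$$\|\mathbf P^T\mathbf A-\mathbf B\|_F<\varepsilon,$$
*and $m_k>qN/2$ and $\delta_k^2>1/\varepsilon$ for every nonzero row $k$ of $\mathbf B$.*

*For each such pair $(q,\lambda)$, the same conclusion holds when the data are generated with any loading matrix in a sufficiently small neighbourhood of $\mathbf A$ in $\mathbb R^{D\times r}$.*

*Proof.* Given in Appendix C.

Condition (6) does not restrict the average signal-to-noise ratio. The signal covariance is $q\lambda^2\mathbf A\mathbf A^T$, and any prescribed positive value of $q\lambda^2$ is compatible with (6) once $q$ is small enough.

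### 4.3 Size of a sparsest rotation

**Theorem 3.**

*(a) Let $r\ge7$, $r\equiv1,3\pmod6$ and $D\ge r(r-1)/6$. The sparsest rotations of a generic Steiner matrix are exactly the matrices obtained from it by permuting rows and changing their signs. Each has $r(r-1)/6$ nonzero rows.*

*(b) For every $r$ and every $\mathbf A\in\mathbb R^{D\times r}$ of rank $r$, each sparsest rotation has at most $r^2/6+r^{3/2}$ nonzero rows.*

*Proof.* Given in Appendix D.

Let $\widehat K_{\rm mMAP}$ be a mode of the marginal posterior distribution of $K$.

**Corollary 1.** *Let $\mathbf A$ have rank $r$ and let $\varepsilon>0$ be small enough. There is $c>0$ such that, under (5), (6) and any admissible prior, w.o.p.*
$$K_{\eta,\varepsilon}\le r^2/6+r^{3/2}\qquad\text{for all }\eta>0.$$
*If $\mathbf A$ is a generic Steiner matrix, then moreover w.o.p.*
$$K_{\eta,\varepsilon}=r(r-1)/6\qquad\text{for all }0<\eta\le q/2,$$
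*and almost surely $\widehat K_{\rm mMAP}\ge r(r-1)/6$ for all large $N$.*

*Proof.* Let $\mathbf L=\mathbf A^T\mathbf A$. Then $\|\mathbf v_k\|=\|\mathbf L^{-1/2}\mathbf A^T\mathbf p_k\|$, and $\mathbf A^T\mathbf p_k$ is row $k$ of $\mathbf P^T\mathbf A$. Apply Theorem 2 with a tolerance so small that zero rows of $\mathbf B$ give $\|\mathbf v_k\|<\varepsilon$. Theorem 3(b) yields the first claim.

In the Steiner case, take $\varepsilon$ smaller than $\|\mathbf L^{-1/2}\mathbf a\|$ for every nonzero row $\mathbf a$ of $\mathbf A$. By Theorem 3(a), a small enough tolerance makes every nonzero row of $\mathbf B$ count in (4). The last claim follows from $K\ge K_{\eta,\varepsilon}$. ∎

The smallest instance with a surplus has $r=9$ and $12$ components. For $r=61$ there are $610$.

## 5 Two examples

In this section $r\ge9$, $r\equiv1,3\pmod6$ and $D\ge M$. In both examples the covariance of the data is $\mathbf I_D+q\lambda^2\mathbf A\mathbf A^T$. The span of the first $r$ sample principal components therefore converges to $V$.

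### 5.1 The BNP-PCA of nearly orthonormal loadings

For $\mathbf A=\mathbf A_{\rm orth}$, a sparsest rotation has one nonzero entry per column, in $r$ distinct rows. Theorem 2 then gives $r$ significant components, as desired.

However, generic Steiner matrices come arbitrarily close to $\mathbf A_{\rm orth}$. So for every $\gamma>0$ there are loadings with $\|\mathbf A^T\mathbf A-\mathbf I_r\|_F<\gamma$ for which Corollary 1 gives $r(r-1)/6$ components. The constant $c$ depends on the loadings. Thus no bound on the departure from orthogonality guarantees the right dimension at all signal strengths.

### 5.2 Selecting among the inferred directions

The KS procedure ranks the sampled directions and keeps some of them. The next result applies to any rule of this kind. For $I\subset\{1,\dots,D\}$, the fraction of the signal energy captured by the directions $(\mathbf p_k)_{k\in I}$ is
$$\mathcal E(I)=\sum_{k\in I}\frac{\|\mathbf A^T\mathbf p_k\|^2}{\|\mathbf A\|_F^2}.$$

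**Corollary 2.** *For every $\gamma>0$ there are a generic Steiner matrix $\mathbf A$ and $c>0$ such that, under (5), (6) and any admissible prior, w.o.p.*
$$\max_k\|\mathbf v_k\|^2\le\frac6{r-1}+\gamma\qquad\text{and}\qquad\mathcal E(I)\le\frac{6\,|I|}{r(r-1)}+\gamma\quad\text{for all }I.$$

*Proof.* Let $\mathbf A_1$ be the Steiner matrix whose free entries all equal one. Its Gram matrix is $\mathbf L_1=\frac{r-3}2\mathbf I_r+\mathbf 1\mathbf 1^T$. Each nonzero row $\mathbf a$ carries a fraction $1/M$ of $\|\mathbf A_1\|_F^2$.

Since $\mathbf L_1$ is invariant under permutations of the coordinates, the $M$ numbers $\mathbf a^T\mathbf L_1^{-1}\mathbf a$ are equal. They sum to $r$, so each equals $6/(r-1)$. It remains to take a generic $\mathbf A$ close to $\mathbf A_1$ and to apply Theorems 2 and 3(a) with a small tolerance. ∎

For large $r$, every inferred direction is almost orthogonal to the signal subspace. A rule that selects $r$ of them loses almost all the signal, and a rule that keeps a fixed fraction of the energy must select of order $r^2$. When $r=61$, the best $61$ directions capture about $10\%$ of the energy.

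## 6 Conclusion

Over finite-variance signals of rank $r$ in white Gaussian noise, the worst-case number of significant BNP-PCA components is of order $r^2$. For rare and strong Bernoulli–Gaussian scores, the leading constant is $1/6$. No admissible prior removes the surplus, and selecting among the inferred directions can fail as well. Any consistency theorem for BNP-PCA must therefore restrict the distribution of the signal within its subspace.

These are worst-case asymptotic statements. The constant $c$ in (6) comes from a compactness argument and is not explicit. The examples lie outside the model, so they do not decide consistency for the Gaussian signals simulated by Elvira et al. (2017). For unrestricted signals, the leading constant lies between $1/6$ and $1/2$, and its value remains open.

## Appendix A. Concentration of the posterior distribution

### A.1 Optimal parameters

We use the Donsker–Varadhan formula (Dupuis and Ellis 1997, Lemma 1.4.3). For probability measures on a compact metric space,
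$$\mathrm{KL}(F\|G)=\sup_{\psi\text{ continuous}}\Big\{\int\psi\,dF-\log\int e^\psi dG\Big\}. \tag{7}$$
In particular, KL is jointly lower semicontinuous for weak convergence.

The map $\theta\mapsto F_\theta$ is weakly continuous on $\Theta$. To see this, condition on the activations and write each coordinate as its standard deviation times a standard normal variable, which is almost surely nonzero. Hence $R$ is lower semicontinuous, and its minimizers form a nonempty compact set.

Call $\theta$ *regular* if $\sigma^2>0$ and all $\tau_k$ are finite. On regular points, $|\log f_\theta(\mathbf y)|\le C(1+\|\mathbf y\|^2)$ locally uniformly in $\theta$. The same bound holds for $f_0$, which is bounded above and is bounded below through Jensen's inequality. So $R$ is finite and continuous on regular points.

**Lemma 1.** *Every optimal $\theta$ is of one of two types:*

1. *$0<\sigma^2<\infty$, and $\pi_k=0$ whenever $\tau_k=\infty$;*
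2. *$\sigma^2=0$, and $\pi_k=1$ and $0<\tau_k<\infty$ for all $k$.*

*In the first case, replace each infinite $\tau_k$ by $\sigma^2$. In the second, replace $\sigma^2$ by $\frac12\min_k\tau_k$. The result is regular and optimal.*

*Proof.* Since $R(\theta)<\infty$, no $g_k$ vanishes identically, and so $\sigma^2<\infty$. If $\sigma^2>0$ and $\tau_k=\infty$, then $g_k=(1-\pi_k)\varphi_{\sigma^2}$. Setting $\tau_k=\sigma^2$ increases $g_k$ strictly unless $\pi_k=0$.

If $\sigma^2=0$, then $g_k=\pi_k\varphi_{\tau_k}$ with $0<\tau_k<\infty$. Setting $\pi_k=1$ increases $g_k$ strictly unless $\pi_k$ already equals one. In both cases the stated replacement leaves $f_\theta$ unchanged. ∎

We call the parameter so obtained the *regular version* of $\theta$.

### A.2 Proof of Proposition 1

**A reference prior.** First draw the $\pi_k$ independently and uniformly on $[0,1]$, and let $z_{kn}\sim\mathrm{Bernoulli}(\pi_k)$. Write $\mathrm P_{\rm ref}$ for probabilities under this prior and $\mathbf Y$ for the data. Given $\theta$, the observations are i.i.d. with density $f_\theta$.

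The prior predictive measure of $\mathbf y_1$ is the image of $d\sigma^2/\sigma^2$ under $\sigma\mapsto\sigma\mathbf w$, where $\mathbf w\neq0$ is a random vector whose law does not involve $\sigma$. It is finite on every annulus, so its density is finite almost everywhere. The posterior $\mu$ given $\mathbf y_1$ is therefore almost surely proper. It is carried by the regular points and charges every nonempty open set of them.

Condition on $\mathbf y_1$. Put $n=N-1$, $\kappa=\min R$ and
$$Q_n(O)=\int_O\prod_{i=2}^N\frac{f_\theta(\mathbf y_i)}{f_0(\mathbf y_i)}\,\mu(d\theta).$$
Let $U'$ be an open set containing all optimal points. By compactness, $R\ge\kappa+5\gamma$ outside $U'$ for some $\gamma>0$.

By (7), each $\theta\notin U'$ has a neighbourhood $O$ and a continuous function $\psi$ such that
$$\int\psi\,dF_0=0,\qquad\int e^\psi dF_{\theta'}<e^{-\kappa-4\gamma}\quad\text{for }\theta'\in O.$$
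Fubini's theorem gives
$$\mathbb E\Big[e^{\sum_{i\ge2}\psi(\mathbf y_i)}Q_n(O)\Big]\le e^{-n(\kappa+4\gamma)}.$$
By Markov's inequality and the Borel–Cantelli lemma, the variable in brackets is eventually at most $e^{-n(\kappa+3\gamma)}$. By the strong law, $\sum_i\psi(\mathbf y_i)\ge-n\gamma$ eventually. So $Q_n(O)\le e^{-n(\kappa+2\gamma)}$ eventually. Finitely many such sets $O$ cover $\Theta\setminus U'$.

Now let $O_0$ be a small neighbourhood of a regular optimal point, on which $R<\kappa+\gamma/2$. Jensen's inequality for $\mu(\cdot\mid O_0)$ and the strong law give $Q_n(\Theta)\ge e^{-n(\kappa+\gamma)}$ eventually. Hence, almost surely,
$$\mathrm P_{\rm ref}[\theta\notin U'\mid\mathbf Y]=O(e^{-n\gamma}).$$

**Empirical frequencies.** Choose $U'$ and $\eta>0$ so that changing each $\pi_k$ by at most $\eta$ moves every point of $U'$ to a point of $U$. Given all other variables, $\pi_k\sim\mathrm{Beta}(m_k+1,N-m_k+1)$. By Chebyshev's inequality, $\max_k|\pi_k-m_k/N|\le\eta$ has conditional probability at least $1/2$ for large $N$, uniformly in $\mathbf Z$. If $E_N$ is the event in the proposition, it follows that
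$$\mathrm P_{\rm ref}[E_N^c\mid\mathbf Y]\le2\,\mathrm P_{\rm ref}[\theta\notin U'\mid\mathbf Y].$$

**Admissible priors.** The reference prior gives $\mathbf Z$ the mass $\prod_km_k!(N-m_k)!/(N+1)!$. The ratio of (3) to this mass is
$$W_N(K)\,\frac{(D-K)!}{D!}\,\frac{(N+1)^D}{\prod_{k:\,m_k>0}m_k}.$$
Uniformly, it is at most $e^{o(N)}$ for all $\mathbf Z$ and at least $e^{-o(N)}$ for $\mathbf Z\ne0$. Therefore
$$\mathrm P[E_N^c\mid\mathbf Y]\le e^{o(N)}\,\frac{\mathrm P_{\rm ref}[E_N^c\mid\mathbf Y]}{\mathrm P_{\rm ref}[\mathbf Z\ne0\mid\mathbf Y]}.$$
Starting from $\mathbf Z=0$ and switching on $z_{11}$ multiplies the reference prior by $1/N$, and the likelihood by at least $(1+\delta_1^2)^{-1/2}$. The likelihood at $\mathbf Z=0$ does not depend on $\delta_1^2$. So the denominator is at least a constant times $1/N$, and the proposition follows. ∎

## Appendix B. Upper bound on the number of components

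The proof adapts the argument by which Davies (1978) and Sasaki et al. (1999) bound the number of outcomes of an optimal quantum measurement. It also uses the known convexity of $x\mapsto\log g(\sqrt x)$ for Gaussian scale mixtures (Palmer et al. 2006).

### B.1 A convexity lemma

**Lemma 2.** *Let $g=(1-\pi)\varphi_{\sigma^2}+\pi\varphi_\tau$ with $0<\sigma^2<\tau<\infty$. Let $0<\mathbb EX^2<\infty$, and let $\xi\sim\mathcal N(0,1)$ be independent of $X$. On $(0,\infty)$, the function $a\mapsto\mathbb E\log g(\sqrt aX+\xi)$ is strictly convex if $0<\pi<1$, and affine if $\pi=1$.*

*Proof.* The case $\pi=1$ is immediate. Otherwise $\psi(x)=\log g(\sqrt x)$ is the logarithm of a sum of two exponentials with distinct rates. It is therefore strictly convex and Lipschitz.

Given $X$, the variable $(\sqrt aX+\xi)^2$ has the law of $\chi^2_{1+2J}$, where $J$ is Poisson with mean $aX^2/2$. Put $c_j=\mathbb E\psi(\chi^2_{1+2j})$, so that $c_j=O(j+1)$. For independent $Q\sim\chi^2_{1+2j}$ and $Q',Q''\sim\chi_2^2$,
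$$c_{j+2}-2c_{j+1}+c_j=\mathbb E\big[\psi(Q+Q'+Q'')-\psi(Q+Q')-\psi(Q+Q'')+\psi(Q)\big]>0.$$
The second derivative of $\mathbb Ec_J$ with respect to the Poisson mean is $\mathbb E[c_{J+2}-2c_{J+1}+c_J]>0$. So the conditional expectation given $X$ is convex in $a$, and strictly so when $X\ne0$. Averaging over $X$ finishes the proof. ∎

### B.2 Proof of Theorem 1

Let $\theta$ be regular and optimal, and set
$$I=\{k:\ \pi_k>0,\ \tau_k>\sigma^2,\ \mathbf v_k\ne0\}.$$
Suppose that $|I|>r(r+1)/2$. The symmetric operators on $V$ form a space of dimension $r(r+1)/2$. So there is a nontrivial relation $\sum_{k\in I}\beta_k\mathbf v_k\mathbf v_k^T=0$. Put $\beta_k=0$ for $k\notin I$.

For small $|x|$, the vectors $\sqrt{1+x\beta_k}\,\mathbf v_k$ satisfy (2), and hence come from a basis $\mathbf P(x)$. Let $\theta(x)$ have this basis and the same other parameters as $\theta$. The noise along any unit vector is standard normal, so
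$$R(\theta(x))=-h(\mathbf y)-\sum_k\mathbb E\log g_k\big(\sqrt{1+x\beta_k}\,\mathbf v_k^T\mathbf s+\xi\big).$$

By minimality of $V$, we have $\mathbb E(\mathbf v_k^T\mathbf s)^2>0$ for $k\in I$. Lemma 2 shows that $R(\theta(x))$ is concave in $x$. It is minimal at $x=0$, so it is constant. Thus every $\theta(x)$ is optimal, and $\pi_k=1$ whenever $\beta_k\ne0$.

Fix $k$ with $\beta_k\ne0$. Since $\tau_k>\sigma^2$, optimality in $\tau_k$ gives
$$\tau_k=1+(1+x\beta_k)\,\mathbb E(\mathbf v_k^T\mathbf s)^2$$
for all small $|x|$. This is impossible, so $|I|\le r(r+1)/2$.

Finally, consider the parameters for which more than $r(r+1)/2$ indices satisfy $\pi_k\ge\eta$, $\tau_k\ge(1+\eta)\sigma^2$ and $\|\mathbf v_k\|\ge\varepsilon$. They form a closed set. If one of them were optimal, Lemma 1 would place all these indices in the set $I$ of its regular version, a contradiction. Proposition 1, applied to the complement, proves the theorem. ∎

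## Appendix C. Optimal parameters for rare and strong scores

We use the tail bound $\mathrm P(|\xi|>x)\le e^{-x^2/2}$ for $\xi\sim\mathcal N(0,1)$. We also use, for any event $E$,
$$\mathrm{KL}(F\|G)\ge F(E)\Big(\log\frac{F(E)}{G(E)}-1\Big). \tag{8}$$
This follows by restricting to the partition $\{E,E^c\}$ and applying $a\log(a/b)\ge a-b$ to the second term.

### C.1 A limit lemma

**Lemma 3.** *Fix $\mathbf A$ of rank $r$. Consider a sequence of pairs $(q,\lambda)$ with $q\to0$ and $\lambda^2/\log(1/q)\to\infty$, and corresponding optimal parameters with $\mathbf P^T\mathbf A\to\mathbf B$. Then $\mathbf B$ is a sparsest rotation of $\mathbf A$. For each nonzero row $k$ of $\mathbf B$,*
$$\liminf\pi_k/q\ge1\qquad\text{and}\qquad\tau_k/\sigma^2\to\infty.$$

*Proof.* Passing to regular versions preserves $\mathbf P$ and $\boldsymbol\pi$, and can only decrease $\tau_k/\sigma^2$. We may therefore assume that the parameters are regular.

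Put $\Lambda=\log(\lambda/q)$ and $t_k=\mathbf p_k^T\mathbf y$, and let $h_0$ be the entropy of $\mathcal N(0,1)$. Up to a term that does not depend on $\theta$, $R(\theta)$ equals
$$J(\theta)=\sum_k\big[-\mathbb E\log g_k(t_k)-h_0\big]=\sum_k\big[h(t_k)-h_0\big]+\sum_k\mathrm{KL}(t_k\|g_k). \tag{9}$$
All terms on the right are nonnegative, since $t_k$ contains an independent standard normal summand. Let $n_*$ be the number of nonzero entries of a sparsest rotation.

**Step 1: upper bound on $J$.** We build a competitor from a basis that realizes a sparsest rotation, with $\sigma^2=1$. For a zero row we take $\pi_k=0$ and $\tau_k=1$, and its contribution to $J$ vanishes.

For a row $\mathbf b$ with $w\ge1$ nonzero entries, let $\zeta$ indicate that $\omega_i=1$ for some $i$ in its support. Take $\pi_k=\mathrm P(\zeta=1)\in[q,wq]$ and $\tau_k=1+\lambda^2\|\mathbf b\|^2$. Bound $g_k$ below by its first component when $\zeta=0$ and by its second when $\zeta=1$. Given $\zeta=0$, $t_k$ is standard normal, and $\mathbb E[t_k^2\mid\zeta=1]\le\tau_k$. The row therefore contributes at most
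$$-\pi_k\log\pi_k-(1-\pi_k)\log(1-\pi_k)+\tfrac12\pi_k\log\tau_k\le wq\,(\Lambda+O(1)).$$
Consequently, the optimal parameters satisfy
$$J(\theta)\le(1+o(1))\,n_*\,q\Lambda. \tag{10}$$

**Step 2: lower bound on the entropies.** Return to the optimal parameters. Fix a nonzero row $k$ of $\mathbf B$, with support $S$ of size $w$. For some $\beta>0$, the entries of row $k$ of $\mathbf P^T\mathbf A$ indexed by $S$ eventually have modulus at least $\beta$. Let $\zeta=\max_{i\in S}\omega_i$. Then $\mathrm P(\zeta=1)=(1+o(1))wq$ and $\mathrm P(\zeta=1)\ge q$.

Given $\boldsymbol\omega$, the variable $t_k$ is centred Gaussian. Its variance is at least $1$, and at least $\beta^2\lambda^2$ when $\zeta=1$. Thus
$$h(t_k\mid\boldsymbol\omega)-h_0\ge\mathrm P(\zeta=1)\log(\beta\lambda),\qquad\mathrm P(|t_k|\le x\mid\zeta=1)\le\frac{x}{\beta\lambda}. \tag{11}$$

The event $\{t_k^2>2\log(1/q)\}$ has probability at most $(r+1)q$. By (11), its probability given $\zeta=1$ tends to one. By (8), the mutual information satisfies
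$$I(\boldsymbol\omega;t_k)\ge I(\zeta;t_k)\ge\mathrm P(\zeta=1)\,\mathrm{KL}\big((t_k\mid\zeta=1)\,\|\,t_k\big)\ge(1-o(1))\,wq\log(1/q).$$
Since $h(t_k)=h(t_k\mid\boldsymbol\omega)+I(\boldsymbol\omega;t_k)$, we obtain $h(t_k)-h_0\ge(1-o(1))wq\Lambda$.

Summing over the nonzero rows and comparing with (9) and (10) gives $\mathrm{nnz}(\mathbf B)\le n_*$. By compactness of $\mathcal O_D$, the matrix $\mathbf B$ is a rotation of $\mathbf A$. It is therefore sparsest.

**Step 3: the noise variance.** Since $g_k\le\varphi_{\sigma^2}(0)$, we have $J\ge D(\log\sigma-\frac12)$. By (10), for some constant $C$, eventually
$$\sigma\le e^{1/2}(\lambda/q)^{Cq}\le2\lambda^{Cq}.$$
When $\lambda\le1/q$, this gives $\sigma=O(1)$, while $\Lambda\le2\log(1/q)$. When $\lambda>1/q$, it eventually gives $\sigma^2\le4\lambda$, while $\Lambda\le2\log\lambda$. In both cases,
$$\frac{\lambda^2}{\sigma^2\Lambda}\to\infty. \tag{12}$$

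**Step 4: the scale.** Keep $k$ as in Step 2 and fix $\gamma\in(0,1/2)$. Let $E=\{t:|t|>\gamma\beta\lambda\}$. By (11), $\mathrm P(t_k\in E)\ge(1-\gamma)q$. On the other hand,
$$\int_Eg_k\le\exp\big(-\gamma^2\beta^2\lambda^2/(2\tau_k)\big).$$
By (9) and (10), $\mathrm{KL}(t_k\|g_k)=O(q\Lambda)$. Inequality (8) then forces $\lambda^2/\tau_k=O(\Lambda)$. Together with (12), this gives $\tau_k/\sigma^2\to\infty$.

**Step 5: the frequency.** Let $\rho=\pi_k\varphi_{\tau_k}/g_k$. Then $\pi_k=\mathbb E\rho(t_k)$. This is trivial for $\pi_k\in\{0,1\}$, and is otherwise the first-order condition in $\pi_k$.

On $E'=E\cap\{\rho<1-\gamma\}$ we have $g_k\le\varphi_{\sigma^2}/\gamma$, so
$$\int_{E'}g_k\le\gamma^{-1}\exp\big(-\gamma^2\beta^2\lambda^2/(2\sigma^2)\big).$$
If $\mathrm P(t_k\in E')\ge\gamma q$ along a subsequence, then (8) and (12) give $\mathrm{KL}(t_k\|g_k)/(q\Lambda)\to\infty$, a contradiction. So eventually
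$$\pi_k\ge(1-\gamma)\,\mathrm P(t_k\in E\setminus E')\ge(1-\gamma)(1-2\gamma)\,q.$$
Letting $\gamma\to0$ finishes the proof. ∎

### C.2 Proof of Theorem 2

Let $U$ be the set of $\theta$ for which some sparsest rotation $\mathbf B$ satisfies $\|\mathbf P^T\mathbf A-\mathbf B\|_F<\varepsilon$, with $\pi_k>q/2$ and $\tau_k>(1+1/\varepsilon)\sigma^2$ on all its nonzero rows. It is a union of open sets.

For small enough $c$, condition (6) implies that $U$ contains every optimal parameter. Otherwise we could let $c\to0$, choose optimal parameters outside $U$, and extract a subsequence along which $\mathbf P$ converges. This would contradict Lemma 3. Proposition 1 now gives the first assertion.

For the second, fix $(q,\lambda)$ and let $\mathbf A_j\to\mathbf A$. Let $R_j$ be the corresponding divergences, and let $\theta_j$ be minimizers converging to some $\theta$. Let $\theta^\circ$ be regular and optimal for $\mathbf A$. The data densities are finite Gaussian mixtures whose covariances converge and are at least $\mathbf I_D$. So $R_j(\theta^\circ)\to R(\theta^\circ)$ by dominated convergence. Joint lower semicontinuity gives
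$$R(\theta)\le\liminf R_j(\theta_j)\le R(\theta^\circ).$$
Thus $\theta$ is optimal for $\mathbf A$, and lies in $U$. By compactness, $U$ contains all optimal parameters for every loading matrix close enough to $\mathbf A$. Proposition 1 applies again. ∎

## Appendix D. Sparsest rotations

### D.1 Proof of Theorem 3(a)

The first step is a count of algebraically independent parameters, a standard device in arithmetic complexity (see Shoup and Smolensky 1997).

**Counting entries.** Let $\mathbf A$ be a generic Steiner matrix and $\mathbf L=\mathbf A^T\mathbf A$. For a triple $T=\{i,j,l\}$ we have $L_{ij}=a_{Ti}a_{Tj}\ne0$. Hence $a_{Ti}^2=L_{ij}L_{il}/L_{jl}$, and
$$L_{ii}=\sum_{T=\{i,j,l\}\ni i}\frac{L_{ij}L_{il}}{L_{jl}}\qquad(1\le i\le r). \tag{13}$$

Let $\mathbf B$ be a rotation with $\mathrm{nnz}(\mathbf B)\le3M=\mathrm{nnz}(\mathbf A)$. Since $\mathbf B^T\mathbf B=\mathbf L$, the field generated by its entries contains the $3M$ algebraically independent numbers $a_{Ti}^2$. So $\mathbf B$ has exactly $3M$ nonzero entries, and they are algebraically independent.

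**An identity on the support.** Let $S_i$ be the support of column $i$ of $\mathbf B$. Any two of these sets meet, because $L_{ij}\ne0$. After clearing denominators, (13) is a polynomial relation with integer coefficients among the nonzero entries of $\mathbf B$. By algebraic independence, it holds identically.

Therefore (13) holds for the Gram matrix $\mathbf G=\mathbf X^T\mathbf X$ of every $\mathbf X$ that is positive on the support of $\mathbf B$ and zero elsewhere. All its terms are then positive. So for each triple $\{i,j,l\}$ of the system,
$$G_{ij}G_{il}\le G_{ii}G_{jl}. \tag{14}$$
By continuity, (14) holds for every nonnegative $\mathbf X$ supported within the support of $\mathbf B$.

**Recovering the triples.** Fix $T=\{i,j,l\}$. Suppose that $k\in S_i\cap S_j$ and $k'\in S_i\cap S_l$ are distinct. Take $x_{ki}=x_{kj}=x_{k'i}=x_{k'l}=1$ and all other entries zero. Then $G_{ij}=G_{il}=1$ and $G_{jl}=0$, which contradicts (14). By symmetry in $i,j,l$, there is thus a single row $k(T)$ with
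$$S_i\cap S_j=S_i\cap S_l=S_j\cap S_l=\{k(T)\}.$$

For positive $\mathbf X$, identity (13) now reads
$$\sum_{k\in S_i}x_{ki}^2=\sum_{T\ni i}x_{k(T),i}^2.$$
Comparing coefficients shows that $T\mapsto k(T)$ is a bijection from the triples through $i$ onto $S_i$. In particular, every nonzero row of $\mathbf B$ is some $k(T)$.

Suppose that row $k(T)$ had a nonzero entry in a column $j'\notin T$. Take $i\in T$, and let $T'\ne T$ be the triple through $i$ and $j'$. Then $k(T')=k(T)$, which contradicts injectivity. So row $k(T)$ has support exactly $T$.

Finally, $b_{k(T),i}\,b_{k(T),j}=L_{ij}=a_{Ti}a_{Tj}$ for the three pairs in $T$. These equations determine row $k(T)$ up to sign. Conversely, permuting rows of $\mathbf A$ and changing their signs gives a rotation with $3M$ nonzero entries. ∎

### D.2 Proof of Theorem 3(b)

The case $r=1$ is clear, so let $r\ge2$. Let $\mathbf B$ be a sparsest rotation, and let $n_j$ be its number of rows with exactly $j$ nonzero entries. The QR factorization gives $\mathrm{nnz}(\mathbf B)\le r(r+1)/2$. Two rows supported on the same single column can be rotated into one, so $n_1\le r$.

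View the rows with two nonzero entries as the edges of a multigraph on the columns. Let $C$ consist of $\ell=\lceil\sqrt{2r}\,\rceil\le r$ columns of largest degree. Let $e_1$ and $e_2$ count the edges with one and with two ends in $C$. We rotate these $e_1+e_2$ rows in two stages.

1. For each column $i\notin C$, take the $d_i$ rows that join $i$ to $C$. If $d_i\ge1$, rotate them so that only one is nonzero in column $i$. That row has at most $d_i+1$ nonzero entries, and the others are supported in $C$.
2. Rotate these other rows, together with the $e_2$ internal edges, into triangular form. They then have at most $\ell(\ell+1)/2$ nonzero entries in total.

Since $\mathbf B$ is sparsest,
$$2(e_1+e_2)\le e_1+(r-\ell)+\ell(\ell+1)/2.$$
The degrees in $C$ sum to $e_1+2e_2$, which is at least $2n_2\ell/r$. Hence
$$\frac{2n_2}r\le\frac r\ell+\frac{\ell-1}2\le\sqrt{2r}.$$
The number of nonzero rows is therefore at most
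$$\frac{\mathrm{nnz}(\mathbf B)+n_2+2n_1}3\le\frac{r^2}6+\frac{5r}6+\frac{r^{3/2}}{3\sqrt2}\le\frac{r^2}6+r^{3/2}.\qquad∎$$
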